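# How Smooth Must the Loss Be? A Sharp Threshold for LOCO Inference with Adaptive Minipatch Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

LOCO-AdaMP (Cheng and Zheng, 2026) uses one sample both to adapt the feature sampling of a minipatch ensemble and to build confidence intervals for feature importance. Its coverage is known for squared loss, and other losses were left open. We determine how far the guarantee extends when the minipatch feature size and the number of iterations are fixed. For ridge base learners and the loss $|y-\hat y|^p$, *coverage can be guaranteed in high dimensions if and only if $p>3/2$*. The counterexample needs only one adaptive update and $N^\kappa$ features, for any $\kappa>1$. Under absolute loss, the method declares with probability tending to one that a pure noise feature helps prediction, when in fact it hurts. The non-adaptive interval is valid on the same data. For base learners that are less stable than ridge by a factor $N^a$, the critical exponent is $1+1/(2-2a)$, which ranges from $3/2$ to $2$. The matching upper bound rests on a sample compression of the adaptive path, and also covers the Huber and cross-entropy losses.

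## 1 Introduction

Leave-one-covariate-out (LOCO) importance measures how much worse a fitted model predicts when one feature is withheld (Lei et al., 2018). Gan, Zheng and Allen (2022) obtained intervals for it from the out-of-bag predictions of an ensemble trained on small random blocks of the data, called minipatches. Their method, LOCO-MP, allows Lipschitz losses such as the absolute loss. Cheng and Zheng (2026), hereafter CZ, made the feature sampling adaptive and proved that the resulting method, LOCO-AdaMP, retains coverage under squared loss.

**The role of the loss.** With adaptive sampling, a held-out observation affects its own prediction through the sampling probabilities. CZ show that this leak is harmless for squared loss. They report similar simulation results for absolute loss and leave the theory for other losses open.

The non-adaptive theory suggests that a Lipschitz loss should suffice. We show that it does not. When there are many features, withholding one barely changes the ensemble, so a LOCO score is essentially a difference quotient of the loss. The leak therefore passes through the *derivative* of the loss.

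### 1.1 Main Contributions

Let $N$ be the sample size and $M$ the number of features.

- Section 2 gives a zero-inflated regression model. Theorem 1 shows that, with ordinary ridge base learners and the loss $|y-\hat y|^p$, the studentized LOCO-AdaMP statistic in this model is shifted by order $N^{3/2-p}$. Coverage tends to zero for $1\le p<3/2$ and stays below the nominal level at $p=3/2$.
- Theorem 2 bounds the bias by the same order, up to logarithms, for a class of learners that includes ridge and kernel ridge. The exponent does not deteriorate with the number of iterations. The theorem allows $M\gg N$, whereas for fixed tuning parameters the assumptions of CZ require $M=o(\sqrt N)$ (Remark 1).
- Corollary 1 gives the exact trade-off between smoothness of the loss and stability of the learner. No exponent $p<2$ is safe over the whole stability range considered by CZ.

### 1.2 Related Work

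The sampling rule is due to Liu and Zheng (2026), who analyze feature selection under squared loss. Zhao and Williamson (2026) relate non-adaptive LOCO-MP to population importance for general losses, taking its validity as a condition. We know of no earlier coverage result, positive or negative, for the adaptive procedure beyond squared loss.

Stability-based limit theorems for cross-validation were proved by Bayle et al. (2020) and Austern and Zhou (2020). Bayle, Janson and Mackey (2025) show that a comparison of two stable learners can violate the required stability condition. In our example the comparison is stable until the sampling probabilities are updated. Selection bias in cross-validation is classical (Ambroise and McLachlan, 2002). The closest mechanism to ours is that of Moscovich and Rosset (2022), where a validation point affects preprocessing through the sample variances of the features.

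Our upper bound uses Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone and Warmuth, 1986) and vector contraction (Maurer, 2016). Bounding a predictor's generalization error through its distance to a compressed predictor also appears in Suzuki, Abe and Nishimura (2020).

## 2 LOCO-AdaMP with a General Loss

### 2.1 Background: The Procedure

We observe i.i.d. $Z_i=(X_i,Y_i)\sim\mathcal P$, $i\le N$, with $X_i\in\mathbb R^M$. The law $\mathcal P$, the dimension $M$, the learner and the subsample size $n\le N/2$ may depend on $N$. The positive integers $m,T$, the buffer $c_0>0$, the cap $\delta\in(0,1)$ and the level $\alpha$ are fixed.

Starting from $q^{(1)}_k=m/M$, iteration $t\le T$ proceeds as follows.

1. Draw $K_t$ independent minipatches $(I,F)$ and fit the base learner on each. The set $I\subset[N]$ is uniform of size $n$. The set $F$ includes each feature $k$ independently with probability $q_k^{(t)}$, conditioned on $F\neq\emptyset$.
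2. Let $\mu_{-i}$ average the fits with $i\notin I$, and let $\mu_{-i}^{-k}$ average those with $i\notin I$ and $k\notin F$. Set
$$\hat\Delta_k(Z_i)=\ell(Y_i,\mu_{-i}^{-k}(X_i))-\ell(Y_i,\mu_{-i}(X_i)).$$
Denote the sample mean and standard deviation of these scores by $\bar\Delta_k$ and $\hat\sigma_k$.
3. Take $q^{(t+1)}_k$ proportional to $\bar\Delta_k-\min_l\bar\Delta_l+c_0/M$, with sum $m$. The weights are truncated only if some probability would exceed $\delta$.

The last iteration gives the interval $\hat{\mathbb C}_j=[\bar\Delta_j\pm z_{\alpha/2}\hat\sigma_j/\sqrt N]$. Its target is
$$\Delta_j^{(T)}=\int\big\{\ell(y,\mu^{(T)}_{\setminus j}(x))-\ell(y,\mu^{(T)}(x))\big\}\,d\mathcal P(x,y).$$
Here $\mu^{(T)}$ is the final ensemble, and $\mu^{(T)}_{\setminus j}$ uses the same sampling law conditioned on $j\notin F$. Our results hold whether the latter reuses the fitted minipatches or draws $K_T$ new ones. The case $T=1$ is the non-adaptive method.

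As in CZ, $\sigma_j^2$ is defined with infinitely many minipatches: average the score of a test point over the training data, then take the variance over the test point.

### 2.2 A Zero-Inflated Example

Fix $\lambda>0$, $\kappa>1$, $a\in[0,1/2)$ and an integer $L\ge m+3+2\lambda$. Let
$$h=N^a,\qquad M\asymp N^\kappa,\qquad h\sqrt N\ll n\le N/2,\qquad \eta=\frac hN\Big(\frac NM\Big)^{1/4}.$$

**Data.** Divide features $2,\dots,M$ into blocks of size $L^2+1$, with $M-1$ a multiple of this size. Independently in each block, set one uniformly chosen coordinate of $\xi$ equal to $L$ and the others equal to $-1/L$. Each block is thus a standardized one-hot encoding of a categorical variable.

Let $Y$ be uniform on $\{0,1\}$ and $X_1$ uniform on $\{0,\sqrt2\}$, with $Y,X_1,\xi$ independent. Set
$$X_k=Y+(1-Y)(\xi_k+\eta),\qquad k\ge2.$$
The feature of interest is $j=1$, which is independent of everything else. The small offset $\eta$ fixes the sign of the prediction at a new point with $Y=0$.

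**Base learner.** On $(I,F)$, predict $\theta^\top x_F$, where $\theta$ minimizes
$$\frac1n\sum_{i\in I}(Y_i-\theta^\top X_{i,F})^2+\sum_{k\in F}\lambda_k\theta_k^2,\qquad
\lambda_k=\lambda+\frac\lambda2\sin\Big\{\frac{2(h-1)}\lambda\Big(\frac1n\sum_{i\in I}X_{ik}^2-1\Big)\Big\}.$$
*For $a=0$ this is ordinary ridge regression without an intercept*, and the choice $n=\lfloor N^{0.8}\rfloor$ from CZ's experiments is allowed. Positive $a$ makes the learner less stable by a factor $h$.

## 3 The Coverage Threshold

### 3.1 Theoretical Statement

**Assumption 1 (Base model).** The fit on $(I,F)$ is $x\mapsto\langle w_{I,F},\phi_F(x)\rangle$, where $\phi_F$ is a nonrandom map from $x_F$ into the unit ball of a separable Hilbert space $\mathcal H_F$. The coefficient $w_{I,F}$ is a symmetric function of the subsample, with mean $w_F^*$. For a constant $B\ge1$ and some $h\ge1$,
$$\|w_{I,F}\|\le B^{|F|},\qquad \big(\mathbb E\|w_{I,F}-w_F^*\|^s\big)^{1/s}\le B^{|F|}h\sqrt{s/n}\quad\text{for all }s\ge2.$$

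The parameter $h$ plays the role of CZ's $n\,\mathrm{stb}(n)$. With bounded data and a fixed penalty, ridge and kernel ridge with a bounded kernel have $h=1$. When the features take values in a fixed finite set, every bounded symmetric learner qualifies with $h=\sqrt n$. See Appendix A.

**Assumption 2 (Dimension and number of minipatches).** We have $M\to\infty$, $h\log(MN)\le N^{1/2-c}$ for some $c>0$ and all large $N$, and $\min_tK_t\gg NM^3$.

**Assumption 3 (Non-degeneracy).** $\liminf M\sigma_j>0$.

**Remark 1.** For fixed $m,T$ and bounded predictions, $\sigma_j\le C/M$ always holds (see the proof of Lemma 1). Assumption 3 therefore says that the variance has the largest possible order. CZ's Assumption 3 requires $N\sigma_j^2\to\infty$, and so forces $M=o(\sqrt N)$. Their Assumption 4 implies our condition on $K_t$.

Write $\mathbb P_N$ for the empirical measure, and define
$$p_c(a)=1+\frac1{2(1-a)}.$$

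**Theorem 1 (Failure of coverage).** *Consider the example of Section 2.2, with loss $|y-\hat y|^p$, $1\le p\le2$, and $\min_tK_t\gg NM^3$. Assumptions 1–3 hold for $j=1$, and the following statements are true.*

*(i) If $T=1$, then $\mathbb P(\Delta_1^{(1)}\in\hat{\mathbb C}_1)\to1-\alpha$.*

*(ii) If $T\ge2$, there are a constant $B_*>0$ and a fixed nonconstant function $g^*$ of $(X_1,Y)$ such that*
$$M(\bar\Delta_1-\Delta_1^{(T)})=(\mathbb P_N-\mathcal P)g^*+\{B_*+o_p(1)\}(h/N)^{p-1}+o_p(N^{-1/2}).$$
*The coverage tends to zero if $p<p_c(a)$, and to a limit strictly below $1-\alpha$ if $p=p_c(a)$.*

*(iii) If $T\ge2$, $p=1$ and $m\ge3$, then $\mathbb P\big(\Delta_1^{(T)}<0<\min\hat{\mathbb C}_1\big)\to1$.*

The next theorem shows that this bias is essentially the largest possible.

**Assumption 4 (Smoothness of the loss).** For some $\beta\in(0,1]$, the derivative $\partial_r\ell(y,r)$ is bounded and $\beta$-Hölder in $r$ on each compact interval. The bounds are uniform in $N$ and over the support of $Y$.

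**Theorem 2 (Coverage guarantee).** *Under Assumptions 1, 2 and 4, there are uniformly bounded nonrandom functions $g^*=g_N^*$ such that*
$$M(\bar\Delta_j-\Delta_j^{(T)})=(\mathbb P_N-\mathcal P)g^*+O_p\big((h/N)^\beta\log^2N\big)+o_p(N^{-1/2}).$$
*If Assumption 3 also holds and $\sqrt N(h/N)^\beta\log^2N\to0$, then $\mathbb P(\Delta_j^{(T)}\in\hat{\mathbb C}_j)\to1-\alpha$.*

The Huber and logistic losses have $\beta=1$. So does cross-entropy when predicted probabilities stay away from $0$ and $1$, since the loss can be extended smoothly outside their range. For bounded responses and $p>1$, the power loss has $\beta=\min(p-1,1)$. The two theorems therefore give the following.

**Corollary 1 (Sharp threshold).** *Fix $T\ge2$, $a\in[0,1/2)$ and $p\ge1$. LOCO-AdaMP with loss $|y-\hat y|^p$ has asymptotic coverage $1-\alpha$ in every bounded-response problem satisfying Assumptions 1–3 with $h=N^a$ if and only if $p>p_c(a)$. For ordinary ridge regression, the condition is $p>3/2$.*

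### 3.2 Proof Sketch

**How an observation moves its own prediction.** Suppose $Y_i=0$ and $\xi_{ik}=L$. This entry raises the sample second moment of feature $k$ and shrinks its ridge coefficient. Feature $k$ then looks less useful on the *other* observations and is sampled less often. In the next iteration, the prediction at $X_i$ underweights the positive entries of $\xi_i$, and is negative by order $h/N$. A new point does not experience this shift. Passing the shift through the derivative of the loss gives the bias $(h/N)^{p-1}$.

**Why iterating a stability bound is not enough.** A Hölder derivative can turn a perturbation $\varepsilon$ into $\varepsilon^\beta$ at each iteration. This route gives the error $(h/N)^{\beta^T}$, which is too large.

**Compressing the adaptive path.** Each update averages $N$ bounded vectors. It can therefore be reproduced to accuracy $\nu^{-1/2}$ from $\nu$ observations and their rounded predictions. We store these predictions instead of recomputing them, so the approximation errors never pass through the Hölder map. We then split the final score into Lipschitz pieces at dyadic scales $\tau$, and use $\nu\approx1/\tau$ at scale $\tau$. For $h=1$, that scale contributes about $\tau^{\beta-1/2}/\sqrt N$, which gives the threshold $\beta=1/2$.

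## 4 Discussion

Adaptive sampling imposes a smoothness requirement on the loss. Replacing the absolute loss by a fixed Huber loss restores validity under our assumptions.

The counterexample uses a subpopulation on which the ensemble is almost exact. CZ's simulations have Gaussian noise and no such subpopulation, so our result is consistent with both their experiments and their theorem. We have not settled whether a bounded conditional density of $Y$ suffices for absolute loss in all dimensions. Our results also keep $m$ and $T$ fixed, and Theorem 2 does not cover trees on continuous features.

## A Justification of the Base Model Assumption

Suppose that replacing one observation moves $w_{I,F}$ by at most $D$. The martingale decomposition gives $\mathbb E\|w_{I,F}-w_F^*\|^2\le nD^2$. McDiarmid's inequality then bounds the $L^s$ norm of $\|w_{I,F}-w_F^*\|$ by $CD\sqrt{ns}$. Hence $D\le C^{|F|}h/n$ suffices for the moment condition. Strong convexity gives this with $h=1$ for ridge and kernel ridge (CZ, Appendix B).

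For features in a fixed finite set, let $\phi_F(x)$ be the indicator vector of $x_F$, and let $w_{I,F}$ be the table of predictions. Then $\|w_{I,F}\|\le C^{|F|}$, and the moment condition with $h=\sqrt n$ is automatic.

## B Proofs of Main Theoretical Results

### B.1 Definitions and Notations

Constants $C$ do not depend on $N$. For $v\in\mathbb R^M$, put $\|v\|^2=M^{-1}\sum_kv_k^2$ and $\bar v=M^{-1}\sum_kv_k$. Products of vectors are coordinatewise, and scalars are identified with constant vectors.

We use the relative weights $u=Mq/m$. Let $\mathbb E_u$ average over a set $F$ that includes each $k$ independently with probability $mu_k/M$, with the empty set allowed. Let $p_0=p_0(u)\le e^{-m}$ be the probability that $F=\emptyset$. For $A\ge1$, independence gives
$$\mathbb E_uA^{|F|}\le e^{mA},\qquad \mathbb E_u[A^{|F|};k\in F]\le Ae^{mA}\,mu_k/M.\tag{1}$$

Let $\hat w_F$ average $w_{I,F}$ over all $I$, and let $\hat w_F^{-i}$ average it over $I\not\ni i$. Set $w_\emptyset=0$ and $\phi_\emptyset=0$. For $w$ equal to $\hat w$, $\hat w^{-i}$ or $w^*$, define
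$$\mu(x;u,w)=\frac{\mathbb E_u\langle w_F,\phi_F(x)\rangle}{1-p_0},\qquad \mu^{+k}(x;u,w)=\mathbb E_u\langle w_{F\cup k},\phi_{F\cup k}(x)\rangle,$$
$$D_k(x;u,w)=\frac{mu_k}{1-p_0-mu_k/M}\,\{\mu^{+k}(x;u,w)-\mu(x;u,w)\}.\tag{2}$$
Conditioning on whether $k\in F$ shows that the infinite ensemble without feature $k$ is $\mu-D_k/M$. Its LOCO score, multiplied by $M$, is $\Psi(y,\mu,D_k)$, where
$$\Psi(y,r,d)=M\{\ell(y,r-d/M)-\ell(y,r)\}=-d\int_0^1\partial_r\ell(y,r-sd/M)\,ds.\tag{3}$$
On bounded sets, $\Psi$ is Lipschitz in $d$, uniformly in $M$. Under Assumption 4 it is also uniformly $\beta$-Hölder in $r$. Write
$$G_{ik}(u)=\Psi\big(Y_i,\mu(X_i;u,\hat w^{-i}),D_k(X_i;u,\hat w^{-i})\big),\qquad G_k^{(t)}=M\bar\Delta_k^{(t)},$$
$$\hat g(x,y)=\Psi\big(y,\mu(x;u^{(T)},\hat w),D_j(x;u^{(T)},\hat w)\big).$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that $\ell(y,\cdot)$ is uniformly Lipschitz on compact intervals. For a constant $R\ge1$, with probability tending to one, every $u^{(t)}$ lies in $\mathcal U=\{u\in[0,R]^M:\bar u=1\}$, every $|G_k^{(t)}|$ is at most $C$, and*
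$$u^{(t+1)}=1+\frac{G^{(t)}-\bar G^{(t)}}{W_t},\qquad W_t=c_0+\bar G^{(t)}-\min_kG^{(t)}_k.\tag{4}$$
*Moreover,*
$$\sum_{i,k}\big\{M\hat\Delta_k^{(t)}(Z_i)-G_{ik}(u^{(t)})\big\}^2=o_p(1),\qquad M\Delta_j^{(T)}=\mathcal P\hat g+o_p(N^{-1/2}).$$

In particular, $G_k^{(t)}=N^{-1}\sum_iG_{ik}(u^{(t)})+o_p(N^{-1/2})$ uniformly in $k$. All arguments below also apply with infinitely many minipatches. The lemmas are proved in Section B.4.

### B.2 Proof of Theorem 1

**Notation for the example.** Put $\epsilon=h/\sqrt N$ and $\epsilon'=\epsilon\sqrt{\log N}$. Our parameter choices give
$$\epsilon'^2+h^2/n+h\eta+M^{-1/2}=o(\epsilon),\qquad \epsilon'\sqrt{\log N/M}+1/M=o(\eta),\qquad \eta=o(h/N).\tag{5}$$
Let $\gamma=L-1/L$. The noise satisfies $\mathbb E\xi_k=0$ and $\xi_k^2=1+\gamma\xi_k$, and it sums to zero in each block.

Let $\mathcal I_0=\{i:Y_i=0\}$, set $\xi_{i1}=0$, and let $\Xi=(\xi_{ik})_{i\in\mathcal I_0,\,k\le M}$. Then $\Xi\mathbf1=0$. Define
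$$U=\Xi^\top\mathbf1/N,\qquad V=\Xi^\top\Xi/N,\qquad \operatorname{rms}(e)^2=\frac1N\sum_{i\in\mathcal I_0}e_i^2.$$
Hoeffding's inequality gives $\|U\|_\infty=O_p(\sqrt{\log N/N})$.

A matrix $\Xi'$ with at most $N$ rows, $M'\ge N$ columns and i.i.d. bounded standardized entries satisfies $\|\Xi'\Xi'^\top/M'-I\|_{\rm op}=O_p(\sqrt{N/M'})$ (Vershynin, 2018, Theorem 4.6.1). Grouping the columns of $\Xi$ by their position within a block therefore gives $\|\Xi\Xi^\top/M-I\|_{\rm op}=o_p(1)$. It follows that, with probability tending to one, for all $v$ and $e$,
$$\operatorname{rms}\Big(\frac{\Xi v}M\Big)\le\frac{2\|v\|}{\sqrt N},\qquad \Big\|\frac{\Xi^\top e}N\Big\|\le\frac{2\operatorname{rms}(e)}{\sqrt N}.\tag{6}$$
It also follows that
$$\|hU\|=O_p(\epsilon),\qquad \operatorname{rms}(\Xi U/M-1/N)=o_p(1/N).\tag{7}$$

Let $S\sim\mathrm{Poisson}(m)$, $\lambda'=1+2\lambda$ and $\bar m=m/(1-e^{-m})$. On $\mathcal U$ we have $m/(1-p_0)=\bar m+O(1/M)$. Define
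$$b_s=\frac1{s+\lambda'},\qquad \pi_s=sb_s,\qquad \omega_s=\frac{1-\pi_s}{2+2\lambda'-\pi_s},$$
$$b=\mathbb Eb_{S+1},\qquad \omega=\mathbb E\omega_S,\qquad \pi_*=\mathbb E[\pi_S\mid S\ge1]<1,$$
$$e_0=\mathbb E\pi_{S+1}-\pi_*,\qquad e_1=e^{-m}\pi_*+\mathbb E[\pi_S\omega_S].$$
The constants $b,\omega,e_1$ are positive. So is $e_0$, because $S+1$ is the size-biased version of $S$ given $S\ge1$ and $\pi_s$ is increasing. Jensen's inequality and the choice of $L$ give $\gamma b>1$.

We write $\theta$ in place of $w$ for the regression coefficients. Set
$$A_k(u,\theta)=\mathbb E_u\theta_{F\cup k,k},\qquad A_{kl}(u,\theta)=\mathbb E_u\theta_{F\cup\{k,l\},l}\quad(l\ne k),\qquad A_{kk}=0.$$
Then
$$\mu(x)=\frac{m}{(1-p_0)M}\sum_ku_kA_kx_k,\qquad \mu^{+k}(x)=A_kx_k+\frac mM\sum_lu_lA_{kl}x_l.\tag{8}$$

**Lemma 2.** *The learner satisfies Assumption 1. The quantities $A_k$ and $A_{kl}$ are bounded, and deleting an observation changes them by $O(h/N)$. Let $u$ be a random element of $\mathcal U$ with $\|u-1\|=O_p(\epsilon)$. With omitted arguments equal to $(u,\hat\theta)$, and $A=(A_k)_k$, the following hold.*

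*(a) $\max_{k\ge2}|A_k-b|=O_p(\epsilon')$, $\ \|A-b\|=O_p(\epsilon)$, and $\max_{k\ge2}\|(u_lA_{kl})_l-\mathbb Eb_{S+2}\|=o_p(1)$.*

*(b) $uA(u,\hat\theta^{-i})-A(1,\hat\theta^{-i})=b(u-1)+E+E^{(i)}$, where $\|E\|=o_p(\epsilon)$ and $\max_i\|E^{(i)}\|=o_p(h/N)$.*

*(c) Uniformly in $k\ge2$,*
$$\mu^{+k}(\mathbf1)-\mu(\mathbf1)=\hat e_0-2\gamma\,\mathbb E[b_{S+1}^2]\,hU_k+o_p(\epsilon),$$
*where $\hat e_0=e_0+o_p(1)$ does not depend on $k$.*

*(d) Uniformly over $(x,y)$ in the support of $\mathcal P$,*
$$\mu(x)=\pi_*y+o_p(1),\qquad \mu^{+1}(x)-\mu(x)=\sqrt2\,\omega x_1-e_1y+o_p(1).$$

**Claim.** *There are constants $v_t>0$ and $\zeta_t$, with $\zeta_1=0$ and $\zeta_t>0$ for $t\ge2$, such that*
$$\|u^{(t)}-1+\zeta_thU\|=o_p(\epsilon),\qquad \max_{k\ge2}|u_k^{(t)}-1|=o_p(1),\qquad u_1^{(t)}=v_t+o_p(1).\tag{9}$$

The claim is trivial for $t=1$. Assume it for $t$, and write $u=u^{(t)}$. Lemma 2 applies by (7). Steps 1–4 prove the claim for $t+1$. A single bounded coordinate contributes only $O(M^{-1/2})=o(\epsilon)$ to $\|\cdot\|$, so we ignore coordinate $1$ in norm estimates.

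**Step 1: predictions at the zeros.** For $i\in\mathcal I_0$, let $r_i=\mu(X_i;u,\hat\theta^{-i})$. By (8), uniformly in $i$,
$$\frac{1-p_0}m\,r_i=b\eta+o_p(\eta)+\frac1M\sum_k\{A_k(1,\hat\theta^{-i})-b\}\xi_{ik}+\frac1M\sum_k\{u_kA_k(u,\hat\theta^{-i})-A_k(1,\hat\theta^{-i})\}\xi_{ik}.$$
The coefficients in the first sum do not depend on $Z_i$, and the blocks of $\xi_i$ are independent and centered. Conditional Hoeffding bounds, a union bound and Lemma 2(a) make this term $O_p(\epsilon'\sqrt{\log N/M})=o_p(\eta)$, uniformly in $i$.

The second sum vanishes for $t=1$. For $t\ge2$, apply Lemma 2(b), (9), (6) and (7), and bound the contribution of $E^{(i)}$ by Cauchy–Schwarz. We obtain
$$\max_{i\in\mathcal I_0}|r_i-\bar mb\eta|=o_p(\eta)\quad(t=1),\qquad \operatorname{rms}\Big(r+\bar mb\zeta_t\frac hN\Big)=o_p\Big(\frac hN\Big)\quad(t\ge2).\tag{10}$$

Let $\psi(r)=p|r|^{p-1}\operatorname{sign}(r)$. If $p>1$, put $\psi_t=0$. If $p=1$, put $\psi_1=1$ and $\psi_t=-1$ for $t\ge2$. By (5) and (10), for any fixed $C$ the numbers
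$$\rho_i=\sup_{|s|\le C/M}|\psi(r_i+s)-\psi_t|$$
satisfy $\operatorname{rms}(\rho)=o_p(1)$.

**Step 2: scores at the ones.** If $Y_i=1$, then $X_i$ equals $\mathbf1$ outside its first coordinate. For $k\ge2$, the values of $\mu$ and $D_k$ at $(X_i,\hat\theta^{-i})$ are therefore within $O(h/N)$ of their values at $(\mathbf1,\hat\theta)$. The loss is smooth near the limiting residual $\pi_*-1$.

Put $\psi_*=p(1-\pi_*)^{p-1}$. By (2), (3) and Lemma 2(c), these observations contribute
$$\hat\Lambda u_k-\hat\Gamma u_khU_k+o_p(\epsilon)$$
to $G_k^{(t)}$, uniformly in $k\ge2$. The coefficients do not depend on $k$ and converge in probability to
$$\Lambda=\tfrac12\psi_*\bar me_0>0,\qquad \Gamma=\psi_*\bar m\gamma\,\mathbb Eb_{S+1}^2>0.$$
This contribution is $\Lambda+o_p(1)$ uniformly in $k\ge2$. By (9), in norm it equals
$$\hat\Lambda-(\Lambda\zeta_t+\Gamma)hU+o_p(\epsilon).\tag{11}$$

**Step 3: scores at the zeros.** Put $d_k=\bar mu_kA_k(u,\hat\theta)$, so that $\|d-\bar mb\|=O_p(\epsilon)$. For $i\in\mathcal I_0$ and $k\ge2$,
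$$D_k(X_i;u,\hat\theta^{-i})=d_k\xi_{ik}+e_{ik},\qquad \max_{k\ge2}\operatorname{rms}(e_{\cdot k})=o_p(\epsilon).$$
To see this, use (2) and (8). Replacing $\hat\theta^{-i}$ by $\hat\theta$ costs $O(h/N)$. The terms involving $\eta$, $1/M$ and $r_i$ are negligible by (5) and (10). The remaining term $M^{-1}\sum_lu_lA_{kl}\xi_{il}$ has rms $o_p(N^{-1/2})$ by Lemma 2(a), (6) and $\Xi\mathbf1=0$.

Write $\Psi(0,r_i,s)=-\psi_ts+\Omega_i(s)$. On the relevant bounded range, $\Omega_i$ is $\rho_i$-Lipschitz and $\Omega_i(0)=0$. The zeros thus contribute
$$-\psi_td_kU_k+\frac1N\sum_{i\in\mathcal I_0}\Omega_i(d_k\xi_{ik})+o_p(\epsilon)$$
to $G_k^{(t)}$. This is $o_p(1)$ uniformly in $k\ge2$.

Replacing $d_k$ by $\bar mb$ costs at most $C\{\|U\|_\infty+\operatorname{rms}(\rho)\}\|d-\bar mb\|=o_p(\epsilon)$ in norm. Since $\xi_{ik}$ takes two values, $\Omega_i(\bar mb\xi_{ik})$ is affine in $\xi_{ik}$, with slope at most $C\rho_i$ in absolute value. The intercepts do not depend on $k$, and the slopes contribute $o_p(N^{-1/2})$ in norm by (6). The contribution of the zeros is therefore
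$$\text{(a constant vector)}-\psi_t\bar mbU+o_p(\epsilon).\tag{12}$$

**Step 4: the update.** Lemma 2(d) gives, uniformly over the support and for $\hat\theta$ or any $\hat\theta^{-i}$,
$$D_1(x)=\bar mv_t(\sqrt2\,\omega x_1-e_1y)+o_p(1).\tag{13}$$
Since $\mathbb E[\sqrt2X_1]=1$, Step 1 and the law of large numbers yield
$$G_1^{(t)}=\tfrac12\bar mv_t\{\psi_*(\omega-e_1)-\psi_t\omega\}+o_p(1).\tag{14}$$
The other coordinates of $G^{(t)}$ converge uniformly to $\Lambda$. Hence $W_t$ converges to a constant $W_t^\infty\ge c_0$. The last two assertions of (9) for $t+1$ follow from (4), with $v_{t+1}\ge c_0/W_t^\infty$.

Since $\bar U=0$, equations (4), (11) and (12) give the first assertion, with
$$\zeta_{t+1}=\frac{\Lambda\zeta_t+\Gamma+\psi_t\bar mb\,\mathbb I(a=0)}{W_t^\infty}.$$
This is positive for $p>1$ because $\psi_t=0$. For $p=1$ it is positive because $\Gamma\ge\bar m\gamma b^2>\bar mb$. The claim is proved.

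**Step 5: proof of (ii) and (iii).** Consider a new point with $Y=0$, conditionally on the training run. In (8), the term $M^{-1}\sum_k(u_kA_k-b)\xi_k$ has mean zero and variance $O_p(\epsilon^2/M)=o_p(\eta^2)$. Thus $\mu(X)=\bar mb\eta+o_p(\eta)$ in conditional $L^2$. With (13), this shows that $\hat g$ converges in $L^2(\mathcal P)$, in probability, to
$$g^*(x,y)=\bar mv_T\{\psi_*y-\mathbb I(p=1)(1-y)\}(\sqrt2\,\omega x_1-e_1y).$$
Its variance $\sigma^2$ is positive. With infinitely many minipatches $\hat g$ is bounded, so $M\sigma_1\to\sigma$. This verifies Assumption 3.

Let $T\ge2$ and $p>1$. On $\{Y=1\}$, the function $\hat g$ takes two values, which converge to those of $g^*$. The leave-one-out scores differ from these values by $O(h/N)$. The ones therefore contribute $(\mathbb P_N-\mathcal P)g^*+o_p(N^{-1/2})$ to $M(\bar\Delta_1-\Delta_1^{(T)})$.

The zeros contribute $O_p(\eta^{p-1})=o_p((h/N)^{p-1})$ to $M\Delta_1^{(T)}$. By (3), (10), (13) and the Hölder continuity of $\psi$, they contribute $\{B_*+o_p(1)\}(h/N)^{p-1}$ to $M\bar\Delta_1$, where
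$$B_*=\tfrac12\,p\,(\bar mb\zeta_T)^{p-1}\,\bar mv_T\omega>0.$$

For $T\ge2$ and $p=1$, equation (14) and the formula for $g^*$ give
$$M\bar\Delta_1\overset p\to\bar mv_T(\omega-e_1/2),\qquad M\Delta_1^{(T)}\overset p\to-\bar mv_Te_1/2.\tag{15}$$
The expansion in (ii) then holds with $B_*=\bar mv_T\omega$.

In all cases $M\hat\sigma_1=O_p(1)$, and for $p>1$ we have $M\hat\sigma_1\overset p\to\sigma$. If $p<p_c(a)$, the bias dominates $N^{-1/2}$ and the coverage tends to zero. If $p=p_c(a)$, the studentized error converges to $\mathcal N(B_*/\sigma,1)$. This proves (ii).

For (iii), note that $\omega_s\ge1/\{4(s+\lambda')\}$ and that $\pi_s$ is concave in $s$. Jensen's inequality gives
$$\omega-\frac{e_1}2=\mathbb E\Big[\omega_S\Big(1-\frac{\pi_S}2\Big)\Big]-\frac{e^{-m}\pi_*}2\ge\frac1{m+\lambda'}\Big\{\frac18-\frac m{2(e^m-1)}\Big\},$$
which is positive for $m\ge3$. The two limits in (15) thus have opposite signs, while $M$ times the interval length tends to zero.

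**Step 6: proof of (i).** We use the covariance argument of Bayle et al. (2020). Here $u=1$. Define $\tilde g(z;\theta)$ like $\hat g$, but replace $\mu$ by $\max(\mu,\bar mb\eta/2)$ when $y=0$, and by $\min(\mu,(1+\pi_*)/2)$ when $y=1$. By Lemma 2(d) and the Hoeffding bound in Step 1, with probability tending to one this changes none of the $N$ scores and changes the target by $O(N^{-2})$.

The truncated score is $C/\eta$-Lipschitz in $\mu$ when $y=0$ and $C$-Lipschitz when $y=1$. Deleting a training observation changes $\mu$ and $D_1$ by $O(h/N)$. At a new point with $Y=0$, it changes $\mu$ by only $O\{(h/N)(M^{-1/2}+\eta)\}$ in $L^2$, by (8). It therefore changes $\tilde g$ in $L^2$ by
$$O\Big(\frac h{N\eta\sqrt M}+\frac hN\Big)=o(N^{-1/2}).\tag{16}$$

Let
$$\chi_i=\tilde g(Z_i;\hat\theta^{-i})-g^*(Z_i)-\mathcal P\{\tilde g(\cdot;\hat\theta^{-i})-g^*\},$$
and let $\chi_i^{-l}$ be the same quantity with observation $l$ also deleted. Step 5 gives $\mathbb E\chi_i^2\to0$. Both $\chi_i$ and $\chi_i^{-l}$ have mean zero given all observations other than $Z_i$. Hence, for $i\ne l$,
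$$\mathbb E\chi_i\chi_l=\mathbb E(\chi_i-\chi_i^{-l})(\chi_l-\chi_l^{-i})=o(1/N).$$
Thus $N^{-1}\sum_i\chi_i=o_p(N^{-1/2})$. Using (16) once more for the target,
$$M(\bar\Delta_1-\Delta_1^{(1)})=(\mathbb P_N-\mathcal P)g^*+o_p(N^{-1/2}).$$
Also $M\hat\sigma_1\overset p\to\sigma$, so (i) follows. ∎

### B.3 Proof of Theorem 2

Let $\mathbb H_k$ be the Hilbert space of families $(v_F,v'_F)_F$, with $v_F\in\mathcal H_F$ and $v'_F\in\mathcal H_{F\cup k}$, under the squared norm $\mathbb E_1(\|v_F\|^2+\|v'_F\|^2)$. An element acts on $x$ through its inner product with $(\phi_F(x),\phi_{F\cup k}(x))_F$, a vector of norm at most $\sqrt2$.

For $f\in\mathbb H_k^2$, write $\chi\circ f$ for the function $(x,y)\mapsto\chi(y,f(x))$. Define $\|v\|_*^2=\|v\|^2+v_j^2$ and
$$d_k(w,w')^2=\mathbb E_1\big[R^{2|F|}\big(\|w_F-w'_F\|^2+\|w_{F\cup k}-w'_{F\cup k}\|^2\big)\big].$$

**Lemma 3.** *The pair $(\mu,D_k)(\cdot\,;u,w)$ is represented by an element $f_k(u,w)\in\mathbb H_k^2$ such that, for $u,v\in\mathcal U$,*
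$$\|f_k(u,w)-f_k(v,w')\|\le C\{\|u-v\|+|u_k-v_k|+d_k(w,w')\}.$$

**Lemma 4.** *For all $i$ and $k$,*
$$\mathbb Ed_k(\hat w,w^*)^2+\mathbb Ed_k(\hat w^{-i},w^*)^2\le Ch^2/N,\qquad \mathbb Ed_k(\hat w,\hat w^{-i})^2\le Ch^2/N^2.$$
*Also, $\max_{i,k}d_k(\hat w^{-i},w^*)=O_p\big(h\log(MN)/\sqrt N\big)$.*

A *$\nu$-code* is a family of at most $N^{C\nu}$ functions of the data, fixed in advance, each of which depends on a specified set of at most $C\nu$ observations.

**Lemma 5 (Compression of the adaptive path).** *There are $\mathcal U$-valued $\nu$-codes $\mathcal N_\nu$ and a single random variable $\mathcal E=O_p(h/\sqrt N)$ such that, with probability tending to one,*
$$\min_{v\in\mathcal N_\nu}\|u^{(T)}-v\|_*\le C\nu^{-1/2}+\mathcal E\qquad\text{for all }\nu=1,\dots,N.$$

**Lemma 6.** *Let $\chi(y,\cdot):\mathbb R^2\to[-A,A]$ be $\Lambda$-Lipschitz for every $y$, and let $\varepsilon>0$.*

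*(a) For nonrandom $f_0\in\mathbb H_j^2$,*
$$\mathbb E\sup_{\|f-f_0\|\le\varepsilon}|(\mathbb P_N-\mathcal P)(\chi\circ f-\chi\circ f_0)|\le C\Lambda\varepsilon/\sqrt N.$$

*(b) Given an $\mathbb H_j^2$-valued $\nu$-code, with probability at least $1-N^{-2}$ every $f$ within distance $\varepsilon$ of a codeword satisfies*
$$|(\mathbb P_N-\mathcal P)\chi\circ f|\le C\big(\Lambda\varepsilon+A\sqrt{\nu\log N}\big)/\sqrt N.$$

**Localizing the final ensemble.** Define a nonrandom path $u^{*(t)}$ by running (4) from $u^{*(1)}=1$ with the scores $G_k^{*(t)}=\mathcal P\{\Psi\circ f_k(u^{*(t)},w^*)\}$. It stays in $\mathcal U$ by the proof of Lemma 1. Lemmas 3 and 4, Hoeffding's inequality and Assumption 2 give
$$\|G^{(t)}-G^{*(t)}\|_\infty\le C\|u^{(t)}-u^{*(t)}\|_\infty^\beta+O_p(N^{-c\beta}).$$
The map (4) is Lipschitz in the supremum norm on bounded sets. Induction therefore yields $\|u^{(T)}-u^{*(T)}\|_\infty=O_p(N^{-c\beta^T})$.

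Put $\hat f=f_j(u^{(T)},\hat w)$, $f^*=f_j(u^{*(T)},w^*)$ and $g^*=\Psi\circ f^*$. Then $\hat g=\Psi\circ\hat f$. With probability tending to one,
$$\|\hat f-f^*\|\le\tau_0:=N^{-c\beta^T/2}.\tag{17}$$

**Removing the leave-one-out step.** Lemmas 1, 3 and 4 and Jensen's inequality give
$$M(\bar\Delta_j-\Delta_j^{(T)})=(\mathbb P_N-\mathcal P)\hat g+O_p((h/N)^\beta)+o_p(N^{-1/2}).$$
It remains to bound $(\mathbb P_N-\mathcal P)(\hat g-g^*)$.

**Decomposing the score by scale.** Clip the last two arguments of $\Psi$ to a fixed box containing all values of $(\mu,D_j)$. Then $\Psi(y,\cdot)$ is bounded and $\beta$-Hölder on $\mathbb R^2$, with some constant $C_1$. For $\tau_l=2^{-l}\tau_0$, define
$$\Psi_l(y,v)=\inf_{v'\in\mathbb R^2}\{\Psi(y,v')+C_1\tau_l^{\beta-1}|v-v'|\}.$$
This function is $C_1\tau_l^{\beta-1}$-Lipschitz in $v$, and $0\le\Psi-\Psi_l\le C_1\tau_l^\beta$. Choose $J=O(\log N)$ with $h/N<\tau_J\le2h/N$, and write
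$$\hat g-g^*=(\Psi-\Psi_J)\circ\hat f+(\Psi_0\circ\hat f-\Psi_0\circ f^*)+(\Psi_0-\Psi)\circ f^*+\sum_{l=1}^J(\Psi_l-\Psi_{l-1})\circ\hat f.$$

Apply $\mathbb P_N-\mathcal P$ to each term. The first is $O((h/N)^\beta)$. The second is $O_p(\tau_0^\beta/\sqrt N)$ by (17) and Lemma 6(a). The third has the same order by Chebyshev's inequality.

For the $l$th summand, take $\nu=\lceil1/\tau_l\rceil\le N$. By Lemmas 3–5, with probability tending to one and for all $l$ at once, $\hat f$ lies within $C(\sqrt{\tau_l}+h\sqrt{\log N/N})$ of the code $\{f_j(v,w^*):v\in\mathcal N_\nu\}$. Apply Lemma 6(b) with $A=C\tau_l^\beta$ and $\Lambda=C\tau_l^{\beta-1}$, and take a union bound over $l$. The $l$th summand is at most
$$C\sqrt{\log N}\Big(\frac{\tau_l^{\beta-1/2}}{\sqrt N}+\tau_l^{\beta-1}\frac hN\Big).$$
Since $\tau_l\ge h/N$, the second term in parentheses is at most $(h/N)^\beta$. The first is also at most $(h/N)^\beta$ if $\beta\le1/2$. If $\beta>1/2$, it is at most $\tau_0^{\beta-1/2}/\sqrt N$, which is polynomially smaller than $N^{-1/2}$. Summing over $l$ proves the expansion.

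**Consistency of the variance estimate.** By (17), $\hat g-g^*\to0$ uniformly, in probability. Lemmas 1, 3 and 4 then give $M\hat\sigma_j-\operatorname{sd}(g^*)=o_p(1)$. With infinitely many minipatches, bounded convergence gives $M\sigma_j-\operatorname{sd}(g^*)\to0$. Under Assumption 3, Lyapunov's theorem applies to the bounded variables $g^*(Z_i)$. Slutsky's theorem completes the proof. ∎

### B.4 Proofs of Key Lemmas

**Proof of Lemma 1.** By (1), $\mu$ and $\mu^{+k}$ are bounded uniformly over all sampling probabilities. Suppose $\|u^{(t)}\|_\infty\le R_t$, where $R_1=1$. For large $M$, equations (2) and (3) give $|G_{ik}|\le CR_t$.

Condition on the data and the earlier iterations. Each minipatch omits a given pair $(i,k)$ with probability at least $1/3$. Hence every leave-out average has at least $K_t/4$ terms, except with probability $NMe^{-c'K_t}$ for some $c'>0$. Given which minipatches enter an average, its terms are i.i.d. with the required mean, and have bounded variance by (1).

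The squared Monte Carlo errors, summed over $i$ and $k$, are thus $O_p(NM/K_t)=o_p(M^{-2})$. In particular, all these predictions lie in a fixed compact interval with probability tending to one. The Lipschitz property of the loss gives the stated bound on the scores.

The two ensembles in the target have $L^2(\mathcal P)$ error $O_p(K_T^{-1/2})$. Their suprema are bounded by averages of $B^{|F|}$, hence by a constant with probability tending to one. This gives the bound on the target.

Without truncation, the update is exactly (4). Thus $\|u^{(t+1)}\|_\infty\le R_{t+1}:=1+2(CR_t+1)/c_0$. Since $mR_{t+1}/M<\delta$ eventually, no truncation occurs. Induction completes the proof.

With infinitely many minipatches, the bounds on $u^{(t)}$ and on the scores are deterministic and use only boundedness of $\mu$ and $\mu^{+k}$. Hence $\sigma_j\le C/M$, as stated in Remark 1. ∎

**Proof of Lemma 2.** For $|F|=s$, the coefficient vector is
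$$\Theta(\Sigma,c)=\{\Sigma+\operatorname{diag}\lambda_k(\Sigma_{kk})\}^{-1}c,$$
evaluated at the subsample means of $X_FX_F^\top$ and $X_FY$. We have $\lambda_k\ge\lambda/2$. On the convex set of possible moments, $\Theta$ and its first two derivatives are therefore bounded by $C^s$, $C^sh$ and $C^sh^2$.

Replacing one observation moves the coefficients by $O(C^sh/n)$, so Appendix A gives Assumption 1. The difference $\hat\theta_F-\hat\theta_F^{-i}$ equals $n/N$ times the difference between the averages over $I\ni i$ and over $I\not\ni i$. Coupling these two subsamples to differ in one element bounds it by $C^sh/N$. With (1), this proves the assertions about $A_k$ and $A_{kl}$ that precede (a).

*Expanding the coefficients.* Given the data, the subsample moments have variance $O(1/n)$, and their mean is the full-sample moments $(\hat\Sigma,\hat c)$. Hence $\hat\theta_F=\Theta(\hat\Sigma_F,\hat c_F)+O(C^sh^2/n)$. We work on the event that $\bar Y$ and all entries of $\hat\Sigma,\hat c,U,V$ are within $C\sqrt{\log N/N}$ of their means. Its probability tends to one.

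Call $F$ *regular* if it omits feature 1 and meets each block at most once. For distinct $k,l$ in a regular set,
$$\hat\Sigma_{kk}=1+\gamma U_k+O(\eta),\qquad \hat\Sigma_{kl}=\bar Y+V_{kl}+O(\eta),\qquad \hat c_k=\bar Y.$$
Expand around $\Sigma_0=(I+\mathbf1\mathbf1^\top)/2$ and $c=\mathbf1/2$. There $\Theta=b_s\mathbf1$ and $(\Sigma_0+\lambda I)^{-1}\mathbf1=2b_s\mathbf1$, and the derivative of $\Sigma_{kk}+\lambda_k(\Sigma_{kk})$ is $h$. By (5), uniformly over regular $F$,
$$\hat\theta_{F,k}=b_s+O(C^s\epsilon'),\tag{18}$$
$$\sum_{k\in F}\hat\theta_{F,k}=\hat\pi_s-2b_s^2\Big(h\gamma\sum_{k\in F}U_k+\sum_{k\ne l\in F}V_{kl}\Big)+C^so(\epsilon).\tag{19}$$
Here $\hat\pi_s=\pi_s+O(C^s\epsilon')$ depends on the data only through $\bar Y$.

Now add feature 1 to a regular set of size $s$. Let $x$ be the limiting coefficient of feature 1 and $x'$ that of each other feature. The normal equations are
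$$(1+\lambda')x+sx'/\sqrt2=1/\sqrt2,\qquad x/\sqrt2+(s+\lambda')x'=1.$$
Solving them gives
$$\hat\theta_{F\cup1,1}=\sqrt2\,\omega_s+O(C^s\epsilon'),\qquad \hat\theta_{F\cup1,k}=b_s(1-\omega_s)+O(C^s\epsilon').\tag{20}$$

*Averaging over $F$.* Couple each inclusion indicator with a Poisson variable of the same mean. Outside an event of probability $O(1/M)$, the set $F$ then consists of $S$ distinct i.i.d. draws from $u/M$, is regular, and avoids any two prescribed blocks. By Cauchy–Schwarz, the exceptional event costs $O(M^{-1/2})$ for integrands bounded by $C^{|F|}$ or $C^S$.

Equation (18) now gives the first and third bounds in (a). Given $S$, the laws of the draws under $u$ and under $1$ differ in total variation by at most $S\|u-1\|$. Consequently, for $k\ge2$,
$$A_k(u,\hat\theta)-A_k(1,\hat\theta)=O(\epsilon'\|u-1\|+M^{-1/2})=o_p(\epsilon).\tag{21}$$
The first-derivative bound on $\Theta$ and the $O(1/N)$ variances of the sample moments give $\mathbb E\{A_k(1,\hat\theta)-b\}^2\le C\epsilon^2$. With (21), this proves the second bound in (a).

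For (b), write
$$uA(u,\theta)-A(1,\theta)=(u-1)A(u,\theta)+\{A(u,\theta)-A(1,\theta)\},$$
which is linear in $\theta$. At $\theta=\hat\theta$ it equals $b(u-1)+o_p(\epsilon)$ in norm, by (a) and (21). At $\theta=\hat\theta^{-i}-\hat\theta$, the same coupling bounds its norm by $C(h/N)(\|u-1\|+M^{-1/2})$.

For (c), average (19) over $F\cup k$. Apart from the displayed multiple of $U_k$ and the remainder, the only term that depends on $k$ is a constant multiple of $M^{-1}\sum_lu_lV_{kl}$. Since $\sum_lV_{kl}=0$, this is at most
$$\|u-1\|\,\|V_{k\cdot}\|=O_p(\epsilon\sqrt{\log N/N})=o_p(\epsilon).$$

For (d) with $y=1$, average (18) and (20), noting that $\pi_*-\mathbb E[\pi_S(1-\omega_S)]=e_1$. For $y=0$, use (8). The vectors $uA$ and $(u_lA_{1l})_l$ are within $o_p(1)$ of constant vectors in norm, and $\sum_l\xi_l=0$. Their contributions vanish by Cauchy–Schwarz, leaving $A_1x_1=\sqrt2\,\omega x_1+o_p(1)$. ∎

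**Proof of Lemma 3.** The likelihood ratio of $F$ under $u$ relative to $1$ is
$$\mathrm{LR}_u(F)=(1-m/M)^{|F|-M}\prod_{l\in F}u_l\prod_{l\notin F}(1-mu_l/M)\le CR^{|F|}.$$
Telescoping the products gives
$$|\mathrm{LR}_u(F)-\mathrm{LR}_v(F)|\le CR^{|F|}\Big(\sum_{l\in F}|u_l-v_l|+\|u-v\|\Big).$$
By Cauchy–Schwarz and (1), $\mathbb E_1[B^{2|F|}(\mathrm{LR}_u-\mathrm{LR}_v)^2]\le C\|u-v\|^2$.

Represent $(1-p_0)\mu$ by $(\mathrm{LR}_u(F)w_F,0)_F$, and $\mu^{+k}$ by $(0,\mathrm{LR}_u(F)w_{F\cup k})_F$. These vectors are bounded and satisfy the claimed Lipschitz bound. The scalar factors in $\mu$ and in (2) are bounded, and are Lipschitz with respect to $\|u-v\|+|u_k-v_k|$. ∎

**Proof of Lemma 4.** Let $v_s$ be the total variance of the order-$s$ terms in the Hoeffding decomposition of $w_{I,F}$. Then $\sum_sv_s\le2B^{2|F|}h^2/n$. Orthogonality gives
$$\mathbb E\|\hat w_F-w_F^*\|^2=\sum_{s=1}^nv_s\frac{\binom ns}{\binom Ns}\le\frac nN\sum_sv_s.$$
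The same formula holds for $\hat w_F^{-i}$ with $N-1$ in place of $N$. Since $\hat w_F$ is the average of the exchangeable variables $\hat w_F^{-i}$, their mean squared distance is the difference of their variances:
$$\mathbb E\|\hat w_F^{-i}-\hat w_F\|^2=\sum_sv_s\frac{\binom ns}{\binom Ns}\frac s{N-s}\le\frac{2n}{N^2}\sum_sv_s.$$
Here we used $\binom ns/\binom Ns\le(n/N)2^{1-s}$. Averaging over $F$ with (1) proves the first two bounds.

The U-statistic $\hat w_F^{-i}$ is an average, over permutations, of means of $\lfloor(N-1)/n\rfloor$ independent copies of $w_{I,F}$ (Hoeffding, 1963). For independent centered Hilbert-valued $\chi_l$ and $s\ge2$, the Marcinkiewicz–Zygmund inequality states that $\|\sum_l\chi_l\|_{L^s}\le C(s\sum_l\|\chi_l\|_{L^s}^2)^{1/2}$. With Minkowski's inequality, it gives $\|d_k(\hat w^{-i},w^*)\|_{L^s}\le Csh/\sqrt N$. Taking $s=2\log(MN)$ bounds the maximum over $i$ and $k$. ∎

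**Proof of Lemma 5.** We construct codes for $u^{(t)}$ by induction, starting from the single vector $1$. Let $v$ be a nearest codeword to $u^{(t)}$. Round $\mu(X_i;u^{(t)},\hat w^{-i})$ to the nearest multiple $\tilde r_i$ of $N^{-1/\beta}$, and set
$$\tilde G_i=\big(\Psi(Y_i,\tilde r_i,D_k(X_i;v,w^*))\big)_{k\le M}.$$
The rounding costs $O(1/N)$. Since $\Psi$ is *Lipschitz* in its last argument, Lemma 3 gives
$$|G_{ik}(u^{(t)})-\tilde G_{ik}|\le C\big\{N^{-1}+\|u^{(t)}-v\|+|u_k^{(t)}-v_k|+d_k(\hat w^{-i},w^*)\big\}.$$
By Lemmas 1 and 4,
$$\Big\|G^{(t)}-\frac1N\sum_i\tilde G_i\Big\|_*\le C\|u^{(t)}-v\|_*+O_p(h/\sqrt N),$$
where the last term does not depend on $\nu$ or $v$.

The vectors $\tilde G_i$ are bounded in the Hilbert norm $\|\cdot\|_*$. The average of $\nu$ of them, drawn uniformly with replacement, has mean squared distance at most $C/\nu$ from the full average. Some choice of $\nu$ indices therefore has an average $\tilde G$ within $C\nu^{-1/2}$ of the full average.

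In (4), replace $G^{(t)}$ by $\tilde G$ and round $W_t$ up to a multiple of $1/N$. Project the result onto the convex set $\mathcal U$ in $\|\cdot\|_*$, and call it $v'$. Then
$$\|u^{(t+1)}-v'\|_*\le C\|u^{(t)}-v\|_*+C\nu^{-1/2}+O_p(h/\sqrt N).$$
There are at most $N^{C\nu}$ choices of the indices, their rounded predictions and the rounded $W_t$. For each choice, $v'$ is a fixed function of $v$ and the $\nu$ selected observations. The next code consists of all these functions. Since $T$ is fixed, the lemma follows. ∎

**Proof of Lemma 6.** For $\Lambda$-Lipschitz maps $\chi_i:\mathbb R^2\to\mathbb R$ and independent random signs, Maurer's (2016) inequality states that
$$\mathbb E\sup_f\sum_i\varepsilon_i\chi_i(f(x_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_i\sum_{l=1}^2\varepsilon_{il}f_l(x_i).$$
Over a ball of radius $\varepsilon$ in $\mathbb H_j^2$, the right side is at most $C\Lambda\varepsilon\sqrt N$ by Cauchy–Schwarz. Symmetrization, applied to $\chi$ and to $-\chi$, proves (a).

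For (b), fix a codeword and condition on the observations it uses. These contribute at most $CA\min(1,\nu/N)\le CA\sqrt{\nu/N}$ to the empirical process. The other observations are i.i.d., and the center of the ball is now fixed. By (a) and a variance bound at the center, the supremum of their contribution has mean at most $C(\Lambda\varepsilon+A)/\sqrt N$. By McDiarmid's inequality, it exceeds its mean by $CA\sqrt{s/N}$ with probability at most $e^{-s}$. Take $s$ to be a sufficiently large multiple of $\nu\log N$, and apply a union bound over the code. ∎
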